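# The Minimax Regret Exponent of Bandit Optimal Transport for Every Sobolev Smoothness in Dimension Five and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit optimal transport, a learner repeatedly plays couplings of two known marginals and observes only their noisy total cost. We study the minimax regret when the marginals are arbitrary probability measures on $[0,1]^d$ and the unknown cost lies in the unit ball of $H^s(\mathbb R^{2d})$. For every $d\ge5$ and every $s>d$, we prove that it equals $T^{1-1/(2+a)+o(1)}$, where
$$a=\max\Big\{\frac{6d}{2s-d},\ \frac{8d(s-2)}{2s^2-3s-d}\Big\}.$$
The upper bound holds for all $d\ge2$. It rests on a trade-off between the size of the near-optimal region and the price of moving mass inside it. At high smoothness, the matching lower bound uses marginals built from totally real number fields.

## 1 Introduction

Optimal Transport (OT) asks for the cheapest way to allocate one distribution of mass to another. In many applications the allocation is made repeatedly, and its cost is discovered only by carrying it out. Croissant (2025) formalised this situation as *Bandit Optimal Transport* (BOT). The main worst-case theorem of that paper gives regret rates between $\sqrt T$ and $T$, according to the regularity of the cost, with Sobolev classes as the leading example. It gives no lower bound.

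It is tempting to treat BOT as a linear bandit whose dimension is the number of coefficients needed to approximate the cost. Our results show that this does not give the correct exponent, even for very smooth costs. The transport structure limits how hard an instance can be.

**Contributions.** Let
$$a_1=\frac{6d}{2s-d},\qquad a_2=\frac{8d(s-2)}{2s^2-3s-d},\qquad a=\max(a_1,a_2).$$
For $s>d\ge2$, we have $a_2>a_1$ exactly when $s$ exceeds
$$s_d=\tfrac14\Big(4d+7+\sqrt{(4d-4)^2+33}\Big)>2d+\tfrac34,$$
the larger root of $2s^2-(4d+7)s+11d$. For example, $s_5=11$. For $d\ge5$, we show that the minimax regret exponent is
$$\frac{2s+5d}{4s+4d}\quad\text{if } d<s\le s_d,\qquad\quad \frac{2s^2+(8d-3)s-17d}{4s^2+(8d-6)s-18d}\quad\text{if } s\ge s_d .$$
This covers every $s$ for which all costs in the class are continuous. The main work lies in the upper bound for $s>2d$ and the lower bound for $s>s_d$.

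**Organisation.** Section 2 defines the problem, and Section 3 discusses earlier work and the obstacles. Section 4 states the three ingredients and the main theorem. Section 5 lists what remains open. The appendices contain the complete proofs.

## 2 Setting

### 2.1 The decision problem

Let $\mu,\nu$ be probability measures on $[0,1]^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings, or *plans*. Write $\langle c|\pi\rangle=\int c\,\mathrm d\pi$ and
$$\mathrm{Kant}(c)=\min_{\pi\in\Pi(\mu,\nu)}\langle c|\pi\rangle .$$
Costs belong to the unit ball $\mathcal C$ of $H^s(\mathbb R^{2d})$, with $s>d$. They are therefore uniformly bounded and uniformly Hölder continuous.

### 2.2 The learning problem

The learner knows $\mu,\nu,s$ and $T$. At round $t$ it plays $\pi_t\in\Pi(\mu,\nu)$ and observes $\langle c|\pi_t\rangle+\xi_t$, where $\xi_t$ is conditionally centred and $1$-sub-Gaussian. The minimax regret is
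$$\mathscr R_T^*=\sup_{\mu,\nu}\ \inf_{\text{learner}}\ \sup_{c\in\mathcal C,\ \text{noise}}\ \mathbb E\sum_{t=1}^T\big(\langle c|\pi_t\rangle-\mathrm{Kant}(c)\big).$$
Our lower bounds use standard Gaussian noise.

Throughout, $\eta>0$ is small and fixed, and $T$ is large. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants depending only on $(s,d,\eta)$. We write $A\lessapprox B$ for $A\lesssim T^{C_0\eta}B$, where $C_0$ always denotes a constant depending only on $(s,d)$. In particular, $\lessapprox$ absorbs powers of $\log T$.

## 3 Challenges, related work, and contributions

### 3.1 Online learning and optimal transport

Guo et al. (2022) study transport by online convex optimisation. Zhu and Ryzhov (2023) study semi-discrete transport with a parametric cost.

The closest result is Theorem 4.2 of Croissant (2025). It states regret $\tilde O(T^{(q+2)/(2q+2)})$ when the squared coefficients beyond the $n$-th, in a known basis, sum to $O(n^{-q})$. A revised version (Croissant, 2026) states $\tilde O(T^{(q+4)/(2q+4)})$.

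For $H^s$ costs and the trigonometric basis, this decay holds with $q=s/d$. The two exponents then correspond to replacing our $a$ by $2d/s$ and $4d/s$ respectively. Under this reading, Appendix E.1 shows that the first is unattainable, even for uniform marginals, and that the second is unattainable for $s<2d$. For every $s>2d$ we have $a<4d/s$, so our upper bound improves the second by a power of $T$.

### 3.2 On bandit algorithms and geometric tools

**Linear and kernel bandits.** General bounds are given by Abbasi-Yadkori et al. (2011) and Valko et al. (2013). We use the Bayesian route to minimax bounds (Russo and Van Roy, 2016; Bubeck et al., 2015), phased experimental design (Wagenmaker et al., 2021), and robust estimation from random designs (Camilleri et al., 2021). The information-theoretic steps of our lower bounds are the usual multi-task and hypercube arguments (Cohen et al., 2017; Dani et al., 2008).

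**Supports of optimal plans.** A non-zero mixed Hessian confines optimal plans to a Lipschitz submanifold (McCann et al., 2012; Pass, 2012). We need a multi-scale version with no non-degeneracy assumption. Our proof uses the change of variables of Minty (1962) and a discrete Remez inequality in the spirit of Yomdin (2011).

**Configurations with few incidences.** Hunter et al. (2026) connected square-difference-free sets to well-separated point–line pairs. Pohoata (2026) obtained the sharp exponent for that problem using trace-zero algebraic integers. We borrow the trace-zero idea. We iterate it with alternating constrained and free digits, following Ruzsa (1984) and the self-affine construction of Logunov and Zakharov (2025).

### 3.3 Challenges and contributions

**Challenges.**

**A)** Concentrated plans must be resolved at a finer scale than diffuse ones, so no single truncation of the cost suffices.

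**B)** Concentrating mass on few cells makes an observation more informative, but may cost much more regret than playing a near-optimal plan.

**C)** A matching lower bound needs an instance in which such concentration is unprofitable at every scale.

**Contributions.**

**1)** We split the uncertainty about the optimal plan spectrally and assign a spatial scale to each part.

**2)** We show that concentration can be expensive only on a region that occupies few cells, with a sharp quantitative trade-off.

**3)** We construct a measure on $\mathbb R^5$ and a rich family of hyperplanes whose $t$-neighbourhoods have mass at most about $t^2$.

## 4 Solving the BOT problem for Sobolev costs

### 4.1 A reduction to one phase of learning

Appendix A.2 reduces the upper bound to the following *finite model*. The marginals have finite supports $X,Y\subset[0,1)^d$, and $\mathcal E=X\times Y$ has at most $T^{C_0}$ points. The feedback takes values in $\{\pm L_T\}$, where $L_T\asymp\log T$, and has mean $\langle c|\pi_t\rangle$. The cost $c$ is drawn from a known, finitely supported prior on $\mathcal C$.

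Fix an optimal plan $\pi^c$ for each $c$, and set
$$w=\mathbb E\pi^c,\qquad \bar c=\mathbb Ec,\qquad \Delta=\langle\bar c|w\rangle-\mathbb E\,\mathrm{Kant}(c).$$
Thus $\Delta$ is the expected regret of playing $w$ once.

A *design* $\mathsf D$ is a finitely supported measure on plans with integer total mass $|\mathsf D|$. Running it means playing $|\mathsf D|$ independent draws from $\mathsf D/|\mathsf D|$. Let $\Delta'$ be the value of $\Delta$ for the resulting posterior.

**Proposition 4.1.** *Let $s>d\ge2$ and $T^{-2}\le\varepsilon\le\min(\Delta,1)$. There is a design with expected total regret $\lessapprox\Delta\varepsilon^{-2-a}$ for which $\mathbb E\Delta'\lessapprox\varepsilon$.*

### 4.2 The geometry of near-optimal pairs

The next result groups near-optimal pairs into *ports*, within which mass can be exchanged cheaply. The constant $\Lambda$ is a power of two fixed in Appendix B. An *$\ell$-cube* is a half-open cube of the grid of side $\ell$.

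**Proposition 4.2.** *Let $s>d+2$ and $c\in\mathcal C$. Suppose that $g(x,y)=c(x,y)-\varphi(x)-\psi(y)$ is non-negative on $X\times Y$. Let $\gamma>0$, let $\ell\le1$ be a power of $1/\Lambda$, and put $K=\ell^{-d}$.*

*Then $\{g\le\gamma\}$ can be partitioned into $O(\log^2(2/\ell))$ classes. Each class has a parameter $\theta\in(0,1]$, and each of its points $(x,y)$ has two labels, its left and right ports, with the following properties.*

1. *There are $O(K)$ ports. The left port determines the $\ell$-cube of $x$, and the right port determines that of $y$.*
2. *At most $C\ell^{-\eta}\theta K^2$ pairs of ports occur.*
3. *If, within the class, $(x_1,y_1)$ has the left port of $(x,y)$ and $(x_2,y_2)$ has its right port, then*
$$g(x_1,y_2)\lesssim\gamma+\ell^s\theta^{2-s}.$$

No regularity is required of $\varphi$ and $\psi$.

### 4.3 An arithmetic obstruction to exploration

**Proposition 4.3.** *There is an integer $b\ge2$, depending only on $\eta$, with the following property. For each $\rho=b^{-2j}$, $j\ge1$, there are finite sets $\mathcal V\subset\{v\in\mathbb R^4:|v|\le3\}$ and $\mathcal L\subset[-2,2]$ such that:*

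1. *$|\mathcal V|\le\rho^{-1}$, $|\mathcal L|\ge\rho^{\eta-1}$, and $\mathcal L$ is $\rho$-separated.*
2. *For every $(v,\alpha)\in\mathcal V\times\mathcal L$ and $t\ge\rho$, at most a fraction $b^4\rho^{-\eta}t^2$ of the pairs $(v',\alpha')\in\mathcal V\times\mathcal L$ satisfy*
$$\big|\,|v-v'|^2+\alpha'-\alpha\,\big|\le t .$$

### 4.4 The minimax exponent

**Theorem 4.4.** *Let $s>d\ge2$. Then*
$$\mathscr R_T^*\le T^{1-\frac1{2+a}+o(1)}.$$
*If $d\ge5$, or if $s\le s_d$, then*
$$\mathscr R_T^*= T^{1-\frac1{2+a}+o(1)}.$$

*Proof sketch.* Repeating Proposition 4.1 halves $\Delta$ in expectation until it reaches $T^{-1/(2+a)}$. To build each design, we apply Proposition 4.2 to the mean cost. Classes with small $\theta$ are low-dimensional and are learnt by sampling plans from the prior. Classes with large $\theta$ are explored by concentrated plans, which property 3 makes affordable.

For the lower bound, Proposition 4.3 gives an instance in which concentration raises regret at least as fast as information. The full proofs are in Appendices D and E.

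## 5 Conclusion and open directions

We have determined the minimax exponent of BOT with Sobolev costs for all $s>d\ge5$. Three questions remain.

- For $d\in\{2,3,4\}$ and $s>s_d$, our bounds do not match.
- The hard marginals for $s>s_d$ are finitely supported and depend on $T$. The exponent for uniform marginals may be smaller in that range.
- The learner is obtained from a minimax theorem, and we make no claim of computational efficiency.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
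- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- L. Croissant. Bandit optimal transport. *EWRL*, 2025.
- L. Croissant. Linear bandits beyond inner product spaces, the case of bandit optimal transport. *ICML*, 2026. arXiv:2502.07397.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- W. Guo, Y. Hur, T. Liang, C. Ryan. Online learning to transport via the minimal selection principle. *COLT*, 2022.
- Z. Hunter, C. Pohoata, J. Verstraete, S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.
- A. Logunov, D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509, 2025.
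- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.
- R. McCann, B. Pass, M. Warren. Rectifiability of optimal transportation plans. *Canad. J. Math.*, 2012.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- B. Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calc. Var.*, 2012.
- C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- I. Ruzsa. Difference sets without squares. *Period. Math. Hungar.*, 1984.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
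- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.
- Y. Yomdin. Remez-type inequality for discrete sets. *Israel J. Math.*, 2011.
- Y. Zhu, I. Ryzhov. Semidiscrete optimal transport with unknown costs. arXiv:2310.00786, 2023.

# Appendices

## A Preliminaries

### A.1 Notation and standard facts

Let $k=\lceil s\rceil-1$. For a signed measure $z$, put $\|z\|_*=\sup_{f\in\mathcal C}\langle f|z\rangle$. This is a Hilbert norm on $\mathbb R^{\mathcal E}$, and Dirac masses satisfy $\|\delta_e\|_*\lesssim1$.

**(F1) Local approximation** (Dupont and Scott, 1980, with the Sobolev embedding). Let $|f|_R$ be the order-$s$ Sobolev–Slobodeckij seminorm on a cube $R\subset\mathbb R^{2d}$ of side $\ell\le1$. Over disjoint cubes, $\sum_R|f|_R^2\lesssim\|f\|_{H^s}^2$. There is a polynomial $p$ of degree at most $k$ with
$$\sup_R|\nabla^j(f-p)|\lesssim\ell^{s-d-j}|f|_R\qquad(0\le j<s-d).$$
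In particular, if a signed measure $z$ on $R$ annihilates these polynomials, then
$$|\langle f|z\rangle|\lesssim\ell^{s-d}|f|_R\|z\|_{\rm TV}.\tag{1}$$

**(F2) Barycentric spanners** (Awerbuch and Kleinberg, 2004). A compact subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-1,1]$.

Apply this to the vectors of monomials of degree at most $k$ at the points of $\mathcal E\cap R$. With (1), we obtain a space $V_R\subset\mathbb R^{\mathcal E}$ of bounded dimension such that every measure $z$ on $\mathcal E\cap R$ has an approximation $z'\in V_R$ satisfying
$$|\langle f|z-z'\rangle|\lesssim\ell^{s-d}|f|_R\|z\|_{\rm TV}\quad\text{for all }f\in H^s.\tag{2}$$

**(F3) Zero sets** (Wongkew, 1993). The zero set of a non-zero polynomial of bounded degree meets $O(t^{1-n})$ closed cubes of the grid of side $t$ in $[0,1]^n$.

**(F4) Median of means** (see Lugosi and Mendelson, 2019). Given $n$ independent copies of $U$ and $u\ge1$, one can estimate $\mathbb EU$ within $C\sqrt{u\,\mathbb EU^2/n}$ with probability at least $1-e^{-u}$. When $n\lesssim u$, the estimate $0$ suffices.

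### A.2 Reduction to the finite model

Partition $[0,1]^d$ into polynomially many cubes, so small that every $c\in\mathcal C$ oscillates by at most $T^{-3}$ on each product of two of them. Move the marginal masses to the centres. A discrete plan lifts to a true plan by spreading each entry according to the product of the two conditional marginals. This changes plan costs and the optimal value by at most $T^{-3}$.

Clip each observation to $[-L_T,L_T]$ and round it without bias to $\pm L_T$. Its conditional law is then within $O(T^{-3})$, in total variation, of the law in the finite model. The two expected regrets therefore differ by $O(1/T)$.

In the finite model, playing a plan gives the same feedback law as playing a random vertex of the transport polytope with that mean. We may thus restrict to vertices, which leaves finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret uniformly over finitely supported priors.

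For such a prior, take optimal dual potentials $\varphi,\psi$ for $\bar c$, and set $g=\bar c-\varphi\oplus\psi\ge0$ on $\mathcal E$. Every plan satisfies $\langle g|\pi\rangle=\langle\bar c|\pi\rangle-\mathrm{Kant}(\bar c)$. Moreover, $\mathbb E\,\mathrm{Kant}(c)\le\mathrm{Kant}(\bar c)\le\langle\bar c|w\rangle$. Hence, for every fixed plan $\pi$,
$$\langle g|w\rangle\le\Delta,\qquad \mathbb E\big[\langle c|\pi\rangle-\mathrm{Kant}(c)\big]\le\Delta+\langle g|\pi\rangle.\tag{3}$$

## B The geometry of near-optimal pairs

### B.1 Two polynomial inequalities

Write $\square q(x,y;x',y')=q(x,y)+q(x',y')-q(x,y')-q(x',y)$. Call a polynomial *mixed* if each of its monomials involves both $x$ and $y$. Let $\|q\|$ be the largest absolute value of its coefficients.

**Lemma B.1.** *Let $\Lambda$ be a sufficiently large power of two, let $t\ge0$, and let $q$ have degree at most $k$. Then $\|q\|\lesssim t$ in each of the following cases.*

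*(a) $q$ has $d$ variables, and $|q|\le t$ somewhere in each of more than $\Lambda^{d-1+\eta}$ of the $\Lambda^{-1}$-cubes of $[0,1]^d$.*

*(b) $q$ is mixed, and $\square q\le t$ on $S\times S$ for a set $S\subset[0,1]^{2d}$ meeting more than $\Lambda^{2d-1+\eta}$ of the $\Lambda^{-1}$-cubes.*

*Proof.* It suffices to prove $q=0$ when $t=0$ and the cubes are closed. Indeed, suppose there were counterexamples with $\|q_n\|=1$ and $t_n\to0$. Along a subsequence they use the same cubes. Choose one point in each cube and pass to the limit.

Part (a) now follows from (F3).

For (b), suppose $q\ne0$, so that $M=\nabla^2_{xy}q\not\equiv0$. Let $W$ be the union of the zero sets of the non-zero polynomials among the $M_{ij}\pm M_{i'j'}$. Consider the maximal closed dyadic cubes of side at least $1/\Lambda$ that avoid $W$. Applying (F3) to their parents shows that $O(r^{1-2d})$ of them have side $r$.

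On such a cube, each $M_{ij}^2-M_{i'j'}^2$ either vanishes identically or has a strict constant sign. So one entry $M_{ij}$ has the largest modulus throughout the cube, and it has a strict constant sign $\sigma$. We have
$$\square q=\int_0^1\!\!\int_0^1\big\langle x'-x,\ M\big(x+u(x'-x),y+u'(y'-y)\big)(y'-y)\big\rangle\,\mathrm du\,\mathrm du'.$$
This is positive whenever $(x'-x,y'-y)\neq0$ is within a small angle, depending only on $d$, of $\pm(e_i,\sigma e_j)$. The part of $S$ in the cube therefore lies on a Lipschitz graph of codimension one, and meets $O((r\Lambda)^{2d-1})$ small cubes.

Sum over $r$ and add the $O(\Lambda^{2d-1})$ small cubes that meet $W$. In total, $S$ meets at most $C_0\Lambda^{2d-1}\log\Lambda$ small cubes. This is a contradiction for large $\Lambda$. ∎

### B.2 Proof of Proposition 4.2

**Step 1: the classes.** Let $Z=\{g\le\gamma\}\subset\mathcal E$. The *pattern* of a $\Lambda$-adic cube is the set of positions of its children that meet $Z$. Call the cube *rich* if its pattern has more than $\Lambda^{2d-1+\eta}$ elements.

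For $e\in Z$, let $R(e)$ be the smallest rich cube of side at least $\ell$ containing $e$. If there is none, take the unit cube. Let $H$ be its side. Let $\vartheta\le1$ be the largest power of two with $|c|_{R(e)}^2\le H^{2d}/\vartheta$, so that $\vartheta\gtrsim H^{2d}$.

Classify $e$ by $H$, $\vartheta$ and the pattern of $R(e)$. This gives $O(\log^2(2/\ell))$ classes. Fix one, call the corresponding cubes $R(e)$ its *class cubes*, and put
$$\theta=\vartheta\ell/H,\qquad A=\gamma+H^s\vartheta^{-1/2}.$$

There are $O(\vartheta H^{-2d})$ class cubes. This is trivial if $\vartheta=1$. Otherwise each has $|c|_R^2>H^{2d}/(2\vartheta)$, and (F1) applies.

No cube of side in $[\ell,H)$ containing a point of the class is rich. Hence the number of $\ell$-cubes meeting the class is
$$\lesssim\vartheta H^{-2d}(H/\ell)^{2d-1+\eta}\le\ell^{-\eta}\theta K^2.\tag{4}$$

**Step 2: derivative bounds.** Let $B\times B'$ and $B\times B''$ be class cubes. For $y\in B'$ and $y'\in B''$, put $h=c(\cdot,y)-c(\cdot,y')$. We claim that
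$$\sup_{B\times B'}|\nabla^2_{xy}c|\lesssim \frac A{H^2},\qquad \sup_B|\nabla h|\lesssim \frac AH,\qquad \sup_B|\nabla^2h|\lesssim \frac A{H^2}.\tag{5}$$
For $H=1$ this follows from $\|c\|_{C^2}\lesssim1$. Otherwise both cubes are rich, and we rescale them to unit size.

By (F1), on $B\times B'$ the cost is within $O(A)$ in $C^2$ of a polynomial $p_1(x)+p_2(y)+p_{12}(x,y)$, with $p_{12}$ mixed. On $Z\times Z$ we have $\square c=\square g\le2\gamma$. Lemma B.1(b) therefore gives $\|p_{12}\|\lesssim A$, which proves the first bound.

It follows that $g=(p_1-\varphi)\oplus(p_2-\psi)+O(A)$ on $\mathcal E\cap(B\times B')$. Move a constant between $p_1$ and $p_2$ so that $\min_{Y\cap B'}(p_2-\psi)=0$. Then
$$p_1\ge\varphi-O(A)\ \text{ on }X\cap B,\qquad p_1\le\varphi+O(A)\ \text{ on the projection of }Z\cap(B\times B').$$
The same holds for the polynomial $\tilde p_1$ associated with $B\times B''$. So $p_1-\tilde p_1\le O(A)$ on the first projection, and $p_1-\tilde p_1\ge-O(A)$ on the second.

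The two patterns agree. Both projections therefore meet the same children of $B$, and there are more than $\Lambda^{d-1+\eta}$ of these. By the intermediate value theorem, each contains a point where $|p_1-\tilde p_1|\lesssim A$. Lemma B.1(a) gives $\|p_1-\tilde p_1\|\lesssim A$. Finally, $h$ differs from $p_1-\tilde p_1$ by a constant plus a function of $C^2$ norm $O(A)$. This proves (5).

**Step 3: the ports.** Choose $\kappa=C(\gamma\ell^{-2}+H^{s-2}\vartheta^{-1/2})$, with $C\ge1$ so large that the three quantities in (5) are at most $\kappa$, $\kappa H$ and $\kappa$.

For each $B$, fix a point $y_B$ in the second factor of one class cube $B\times B'$. Put
$$G(x,y)=\kappa^{-1}\big(\nabla_xc(x,y)-\nabla_xc(x,y_B)\big).$$
On each class cube over $B$, this map is $O(1)$-Lipschitz and bounded by $H$. The left port of $(x,y)$ is the pair consisting of the $\ell$-cube of $x$ and the $\ell$-cube of $G(x,y)$. Define right ports symmetrically.

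Each $\ell$-cube of $\mathbb R^{2d}$ produces $O(1)$ pairs of ports. Property 2 thus follows from (4).

Take two class points $(x,y),(x',y')$ over $B$, with values $G,G'$. Taylor expansion of $h$ and (5) give
$$g(x,y')+g(x',y)-g(x,y)-g(x',y')=h(x')-h(x)=\kappa\langle G-G',x'-x\rangle+E,\tag{6}$$
where $|E|\le2\kappa|x-x'|^2$. The left side is at least $-2\gamma\ge-2\kappa\ell^2$. Consequently,
$$\big\langle(3x-G)-(3x'-G'),\ x-x'\big\rangle\ge|x-x'|^2-2\ell^2.$$
So the $\ell$-cube of $3x-G$ determines $x$, and then $G$, up to $O(\ell)$. Since $3x-G$ ranges over a set of diameter $O(H)$, there are $O((H/\ell)^d)$ left ports over $B$. Summing over $B$, and arguing symmetrically on the right, proves property 1.

For the points in property 3, (6) gives $g(x_1,y)\lesssim\kappa\ell^2$. Symmetrically, $g(x,y_2)\lesssim\kappa\ell^2$. The mixed derivative bound then yields
$$g(x_1,y_2)=g(x_1,y)+g(x,y_2)-g(x,y)+O(\kappa\ell^2)\lesssim\kappa\ell^2.$$
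Since $s-2\ge1/2$, we have $\kappa\ell^2\lesssim\gamma+\ell^s(H/\ell)^{s-2}\vartheta^{-1/2}\le\gamma+\ell^s\theta^{2-s}$. ∎

## C Estimation and experimental design

Fix $\varepsilon$ as in Proposition 4.1, and set
$$\Gamma=\varepsilon^{-a},\qquad m_0=\varepsilon^{-2d/(2s-d)}.$$
Then $m_0^3\le\Gamma$. Let $\mathcal M=\{m_0,2m_0,4m_0,\dots,m_1\}$, where $m_1$ is the last term not exceeding $\sqrt\Gamma$.

### C.1 A criterion for a successful phase

Given a design $\mathsf D$, define Hilbert norms on $\mathbb R^{\mathcal E}$ by
$$\|z\|_m^2=\min_{h\in L^2(\mathsf D)}\Big\{\|h\|_{L^2(\mathsf D)}^2+\frac1m\Big\|z-\int h(\pi)\,\pi\,\mathrm d\mathsf D(\pi)\Big\|_*^2\Big\}.$$
The minimiser $h_z$ is linear in $z$, and $\|z\|_m\le m^{-1/2}\|z\|_*$. Write $\mathrm{dist}_m$ and $\mathrm{dist}_*$ for the associated distances.

Suppose that $\mathsf D\ge n\,\mathrm{Law}(\pi)$ for a random plan $\pi$. For a real random variable $U$, the choice $h=\mathbb E[U\mid\pi]\,\mathrm d\mathrm{Law}(\pi)/\mathrm d\mathsf D$ gives
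$$\|\mathbb E[U\pi]\|_m^2\le\mathbb EU^2/n.\tag{7}$$
If $U$ is the inner product of $\pi$ with a unit vector, (7) implies $\mathbb EU^2\le1/n$. Hence every $\|\cdot\|_m$-orthogonal projection $P$ satisfies
$$\mathbb E\|P(\pi-\mathbb E\pi)\|_m^2\le\mathrm{rank}(P)/n.\tag{8}$$

**Lemma C.1.** *Let $\mathsf D\ge n\,\mathrm{Law}(\pi^c)$ with $n\ge\Gamma\varepsilon^{-2}$. Suppose that there are subspaces $V_*$ and $V_m$, $m\in\mathcal M$, such that:*

*(a) $\dim V_*\lessapprox\Gamma/m_0$, and $\mathrm{dist}_*(\pi,V_*)\lesssim\varepsilon$ for every plan $\pi$;*

*(b) $\dim V_m\lessapprox\Gamma/m$, and $\sum_ew_e\,\mathrm{dist}_m(\delta_e,V_m)\lessapprox\varepsilon$.*

*Then $\mathbb E\Delta'\lessapprox\varepsilon$.*

*Proof.* **Two posterior samples.** Let $c'$ be a conditionally independent copy of $c$ given the data. Put $f=c'-c$ and $\pi=\pi^c$. Then
$$\mathbb E\Delta'=\mathbb E\langle f|\pi\rangle=\mathbb E\langle f|\pi-w\rangle.$$
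Define the random linear form $N_m(z)=\langle f|\int h_z(\pi')\pi'\,\mathrm d\mathsf D(\pi')\rangle$. By definition of the norm,
$$|\langle f|z\rangle-N_m(z)|\le2\sqrt m\,\|z\|_m\quad\text{for all }z.\tag{9}$$

For a fixed $z$, apply (F4) to the observations multiplied by $|\mathsf D|h_z(\pi_t)$. The resulting estimate depends only on the data, and $c$ and $c'$ have the same joint law with the data. So it is accurate for both costs, which gives
$$|N_m(z)|\lessapprox\|z\|_m.\tag{10}$$
Taking $u\asymp\log T$ in (F4), this holds simultaneously on any fixed list of polynomially many pairs $(m,z)$, outside an event of probability $T^{-2}$. That event contributes $O(\varepsilon)$ to $\mathbb E\Delta'$. Below, $\mathbb E'$ denotes expectation restricted to its complement.

**A spectral decomposition.** For $e\in\mathrm{supp}\,w$, set
$$d_e=\varepsilon+\sum_{m\in\mathcal M}\mathrm{dist}_m(\delta_e,V_m),\qquad S=\sum_ew_ed_e\lessapprox\varepsilon,\qquad q_e=\frac{w_ed_e}S.$$
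By simultaneous diagonalisation, there are a basis $(v_i)$ of $\mathbb R^{\mathrm{supp}\,w}$ and numbers $\lambda_i\ge0$ with
$$\sum_e\frac{w_e^2}{q_e}\,\delta_e\otimes\delta_e=\sum_iv_i\otimes v_i,\qquad \mathrm{Cov}(\pi)=\sum_i\lambda_i\,v_i\otimes v_i.$$
For a fixed linear map $A$ and $z=A(\pi-w)$, we have the two bounds
$$\mathbb E'|\langle f|z\rangle|\lessapprox\Big(\sum_i(1+m\lambda_i)\|Av_i\|_m^2\Big)^{1/2},\tag{11}$$
$$\mathbb E'|\langle f|z\rangle|\lessapprox\big((m+\mathrm{rank}\,A)\,\mathbb E\|z\|_m^2\big)^{1/2}.\tag{12}$$
In both, (9) accounts for the term containing $m$. For (12), apply (10) to an orthonormal basis of the range of $A$. For (11), apply (10) to the vectors $A\delta_e$. Since $\pi\ge0$ and $\sum_eq_e=1$,
$$\mathbb E'|N_m(z)|\lessapprox\mathbb E\sum_e(\pi_e+w_e)\|A\delta_e\|_m\le2\Big(\sum_e\frac{w_e^2}{q_e}\|A\delta_e\|_m^2\Big)^{1/2}=2\Big(\sum_i\|Av_i\|_m^2\Big)^{1/2}.$$

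**Summing over the spectrum.** Split the indices into the groups
$$I_*=\{\lambda_i>1/m_0\},\qquad I_m=\{1/(2m)<\lambda_i\le1/m\}\ \ (m<m_1),\qquad I_{m_1}=\{\lambda_i\le1/m_1\}.$$
Let $A_*$ and $A_m$ be the corresponding coordinate projections in the basis $(v_i)$. They sum to the identity.

For $A_*$, use (11) with $m=m_0$. By (8) and (a), the sum there is at most
$$2m_0\,\mathbb E\|\pi-w\|_{m_0}^2\le\frac{2m_0\dim V_*}n+2\,\mathbb E\,\mathrm{dist}_*(\pi-w,V_*)^2\lessapprox\varepsilon^2.$$

For $A_m$, let $P$ be the $\|\cdot\|_m$-orthogonal projection onto $V_m$, and split $A_m=(1-P)A_m+PA_m$.

- For $(1-P)A_m$, the sum in (11) is at most $2\sum_i\|(1-P)v_i\|_m^2\le2\sum_ew_e^2d_e^2/q_e=2S^2$.
- For $PA_m$ with $m<m_1$, it is at most $3m\,\mathbb E\|P(\pi-w)\|_m^2\le3m\dim V_m/n\lessapprox\varepsilon^2$.
- For $PA_{m_1}$, use (12). The quantity under the root is at most $(m_1+\dim V_{m_1})\dim V_{m_1}/n\lessapprox\varepsilon^2$, because $m_1\asymp\sqrt\Gamma$.

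We used $O(\log T)$ maps, all fixed before the data are drawn. Adding their contributions finishes the proof. ∎

### C.2 A design on polytopes with few constraints

**Lemma C.2.** *Let $u^0\in(0,\infty)^N$, and let $\partial$ be a matrix with at most $K$ rows such that $\mathcal P=\{u\ge0:\partial u=\partial u^0\}$ is bounded. There are a random vertex $u$ of $\mathcal P$, real random variables $U_1,\dots,U_N$, and a subspace $W$ of dimension at most $K$, such that*
$$u_j^0e_j-\mathbb E[U_j(u-u^0)]\in W\quad\text{for all }j,\qquad \sum_j\mathbb EU_j^2\lesssim K\log^2(2N).$$

*Proof.* Rescale the coordinates so that $u^0=\mathbf 1$. Let $L=\ker\partial$ and $W=L^\perp$. We may assume that $L\ne\{0\}$.

Choose a distribution on the vertices minimising $\Phi=\mathrm{tr}\,\Sigma^{-1}$, where $\Sigma=\mathbb E(u-\mathbf 1)(u-\mathbf 1)^\top$ acts on $L$. First-order optimality gives $|\Sigma^{-1}(u-\mathbf 1)|^2\le\Phi$ at every vertex. A vertex is determined by its support, which has size at most $K$. So there are at most $(N+1)^K$ vertices.

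Let $\zeta$ be a standard Gaussian vector in $L$. Then $\mathbf 1+\zeta/\|\zeta\|_\infty\in\mathcal P$. Cauchy–Schwarz and the Gaussian maximal inequality give
$$\Phi=\mathbb E\langle\Sigma^{-1}\zeta,\zeta\rangle\le\mathbb E\Big[\|\zeta\|_\infty\max_{u\in\mathcal P}\langle\zeta,\Sigma^{-1}(u-\mathbf 1)\rangle\Big]\lesssim\sqrt{\Phi K}\,\log(2N).$$
Thus $\Phi\lesssim K\log^2(2N)$.

Let $P_L$ be the orthogonal projection onto $L$, and take $U_j=\langle\Sigma^{-1}P_Le_j,u-\mathbf 1\rangle$. Then $\mathbb E[U_j(u-\mathbf 1)]=P_Le_j$ and $\sum_j\mathbb EU_j^2=\Phi$. ∎

### C.3 Exploring one class

**Lemma C.3.** *Let $\mathcal F$ be a subset of a class from Proposition 4.2, applied to $\bar c$ and $g$, with parameters $\gamma,\ell,\theta$. Let $m\in\mathcal M$, and suppose that*
$$\gamma\,w(\mathcal F)\le2\Delta,\qquad \theta K^2\ge1,\qquad \ell^{s-d}\asymp\varepsilon\sqrt m.$$
*There are a design $\mathsf D_{\mathcal F}$ with expected regret*
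$$\lessapprox\varepsilon^{-2}\theta K^3\big(\Delta+\ell^s\theta^{2-s}\big)$$
*and a space $V_{\mathcal F}$ of dimension $\lessapprox K$ such that, whenever $\mathsf D\ge\mathsf D_{\mathcal F}$,*
$$\sum_{e\in\mathcal F}w_e\,\mathrm{dist}_m(\delta_e,V_{\mathcal F})\lessapprox\varepsilon.$$

*Proof.* It suffices to treat a subset carrying at least half of the mass of $\mathcal F$. We then repeat on the remainder $O(\log T)$ times, adding the designs and the spaces. The final remainder has mass at most $\varepsilon$, and $\|\delta_e\|_m\lesssim1$.

**Spanning the ports.** Let $w'=w|_{\mathcal F}$. For a left port $p$, let $\alpha_p$ be the normalised $x$-marginal of $w'$ on that port. Define $\beta_q$ likewise for right ports. Let $w'_{pq}$ be the mass with ports $(p,q)$. Then
$$\hat w=w-w'+\sum_{p,q}w'_{pq}\,\alpha_p\otimes\beta_q$$
is a plan.

Let $D$ be the dimension of the space of polynomials of degree at most $k$ in $d$ variables. Apply (F2) to the moment vectors of all probability measures bounded by $8D\alpha_p$. Their span contains the moment vector of each atom of $\alpha_p$. We obtain at most $D$ probability measures $\alpha_{p,i}\le8D\alpha_p$ whose moment vectors form a basis.

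The atoms whose $i$-th coordinate exceeds $1$ have $\alpha_p$-mass less than $1/(8D)$. Otherwise, conditioning on them would contradict (F2). The same holds for coordinates below $-1$. So atoms of total mass at least $3/4$ have all their coordinates in $[-1,1]$. Construct $\beta_{q,j}$ in the same way.

Call $e=(x,y)$ *good* if both endpoints have all coordinates in $[-1,1]$ in their respective ports. Good points carry at least half of $w'$. For a good $e$ with ports $(p,q)$, subtract from $\delta_e$ the combination of the measures $\alpha_{p,i}\otimes\beta_{q,j}$ whose coefficients are the products of these coordinates. The difference annihilates polynomials of degree at most $k$ and lies in one $\ell$-cube. By (1), its $\|\cdot\|_m$ norm is $O(\varepsilon)$.

It therefore remains to find a design and a space $V$ of dimension $O(K)$ with
$$\sum_{p,i,q,j}w'_{pq}\,\mathrm{dist}_m(\alpha_{p,i}\otimes\beta_{q,j},V)\lessapprox\varepsilon.\tag{13}$$

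**Concentrated plans.** Use indices $\iota=(p,i,q,j)$ with $w'_{pq}>0$. There are $N\lessapprox\theta K^2$ of them. Put
$$\omega_\iota=\alpha_{p,i}\otimes\beta_{q,j},\qquad u^0_\iota=w'_{pq}/(64D^4).$$
Let $\partial$ record the totals for each $(p,i)$ and each $(q,j)$, so that it has $O(K)$ rows.

For $u$ in the polytope of Lemma C.2, define
$$\pi[u]=\hat w+\sum_\iota(u_\iota-u^0_\iota)\,\omega_\iota.$$
This measure has the correct marginals. It is non-negative because $\sum_{i,j}u_\iota^0\omega_\iota\le w'_{pq}\alpha_p\otimes\beta_q$. It consists of $w-w'$ and of mass $w(\mathcal F)$ placed on points covered by property 3 of Proposition 4.2. By (3) and $\gamma w(\mathcal F)\le2\Delta$, its expected regret is $O(\Delta+\ell^s\theta^{2-s})$. The same holds for $\hat w=\pi[u^0]$.

Take $u$, $U_\iota$ and $W$ from Lemma C.2. With $n'=\lceil\theta K^3\varepsilon^{-2}\rceil$, use the design $n'\,\mathrm{Law}(\pi[u])+n'\delta_{\hat w}$. Its expected regret is as claimed. Let $V$ be the image of $W$ under $e_\iota\mapsto\omega_\iota$. By (7),
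$$\sum_\iota u_\iota^0\,\mathrm{dist}_m(\omega_\iota,V)\le\sum_\iota\big\|\mathbb E[U_\iota(\pi[u]-\hat w)]\big\|_m\le2\Big(\frac N{n'}\sum_\iota\mathbb EU_\iota^2\Big)^{1/2}\lessapprox\varepsilon.$$
This proves (13). ∎

## D Regret upper bound

### D.1 Proof of Proposition 4.1

Start with the design $\lceil\Gamma\varepsilon^{-2}\rceil\mathrm{Law}(\pi^c)$, whose expected regret is $O(\Delta\Gamma\varepsilon^{-2})$. We enlarge it until Lemma C.1 applies. Put
$$\ell_m=\min\{1,(m\varepsilon^2)^{1/(2s-2d)}\},\qquad K_m=\ell_m^{-d}.$$
Then $\ell_{m_0}=\varepsilon^{2/(2s-d)}$, and $K_m\le K_{m_0}=m_0\le\Gamma^{1/3}$. When working at level $m$, let $\ell$ be $\ell_m$ rounded down to a power of $1/\Lambda$, and let $K=\ell^{-d}$.

**Condition (a).** We use an adaptive partition in the manner of Birman and Solomyak (1967). Take $m=m_0$ and start from the $K^2$ cubes of side $\ell$. Subdivide $Q\times Q'$ dyadically as long as $\min(\mu(Q),\nu(Q'))>1/K$ and its side exceeds $\varepsilon^{1/(s-d)}$.

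At most $K^2$ cubes are split at each scale, so there are $\lessapprox K^2\lesssim\Gamma/m_0$ leaves. Let $V_*$ be the sum of their spaces $V_R$.

For any plan $\pi$, each leaf either has side at most $\varepsilon^{1/(s-d)}$ or has mass $\pi(R)\le1/K$. Over leaves of the second kind, $\sum_R\pi(R)^2\le1/K$. By (2), (F1) and Cauchy–Schwarz,
$$\mathrm{dist}_*(\pi,V_*)\lesssim\varepsilon+\ell^{s-d}K^{-1/2}\lesssim\varepsilon.$$

**Condition (b) when $s\le2d$.** By (2), every point $e$ of an $\ell$-cube $R$ satisfies
$$\mathrm{dist}_m(\delta_e,V_R)\lesssim\ell^{s-d}/\sqrt m\le\varepsilon.\tag{14}$$
While $\ell_m<1$, the quantity $mK_m^2$ is non-increasing in $m$, and hence at most $m_0^3\le\Gamma$. When $\ell_m=1$, it equals $m\le\Gamma$. We can therefore take $V_m$ to be the sum of $V_R$ over all $\ell$-cubes.

**Condition (b) when $s>2d$.** Now $s>d+2$ and $a<2$, so the minimum defining $\ell_m$ is attained by its second term for all $m\le\sqrt\Gamma$.

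By (3), the points with $g>\Delta/\varepsilon$ have $w$-mass at most $\varepsilon$ and can be ignored. Cover the rest by $O(\log T)$ layers: $\{g\le\gamma\}$ for $\gamma=\Delta$, and $\{\gamma/2<g\le\gamma\}$ for $\gamma=2\Delta,4\Delta,\dots$. Split each layer by Proposition 4.2. Every resulting set $\mathcal F$ satisfies $\gamma w(\mathcal F)\le2\Delta$.

If $\theta K^2\le\Gamma/m$, include in $V_m$ the spaces $V_R$ of all $\ell$-cubes meeting $\mathcal F$. This adds $\lessapprox\Gamma/m$ dimensions, and (14) applies.

Otherwise, add $\mathsf D_{\mathcal F}$ to the design and $V_{\mathcal F}$ to $V_m$, using Lemma C.3. This adds $\lessapprox K\lesssim\Gamma/m$ dimensions. Since $\Gamma/(mK^2)<\theta\le1$ and $s>3$, the added regret is
$$\lessapprox\varepsilon^{-2}\big(\Gamma\Delta+\Psi(m)\big),\qquad\text{where}\quad \Psi(m)=K_m^3\,\ell_m^s\,\big(mK_m^2/\Gamma\big)^{s-3}.$$

We claim that $\Psi(m)\le\Gamma\varepsilon$ on $[m_0,\sqrt\Gamma]$. As $\Psi$ is a constant times a power of $m$, it suffices to check the endpoints.

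At $m=m_0$, we have $mK_m^2=K_m^3\le\Gamma$ and $\ell_m^s\le\varepsilon$, which gives the claim.

For the other endpoint, substitute $m=\ell_m^{2s-2d}\varepsilon^{-2}$ to obtain
$$\Psi(m)=\ell_m^{\,2s^2-4ds-5s+9d}\,(\Gamma\varepsilon^2)^{3-s}.$$
At $m=\sqrt\Gamma$ we have $\ell_m=\varepsilon^{(4-a)/(4s-4d)}$. Hence
$$\frac{\Psi(\sqrt\Gamma)}{\Gamma\varepsilon}=\varepsilon^{\frac{a(2s^2-3s-d)-8d(s-2)}{4(s-d)}}\le1,$$
because $a\ge a_2$.

There are polylogarithmically many pairs $(m,\mathcal F)$, and $\varepsilon\le\Delta$. The whole design therefore has expected regret $\lessapprox\Delta\Gamma\varepsilon^{-2}$. Lemma C.1 gives $\mathbb E\Delta'\lessapprox\varepsilon$. ∎

### D.2 Proof of the upper bound in Theorem 4.4

Let $\Delta_*=T^{-1/(2+a)}$. While the current posterior has $\Delta>\Delta_*$, run the design of Proposition 4.1 with $\varepsilon=\Delta/(CT^{C_0\eta})$. Choose the constants so that $\varepsilon\le\min(\Delta,1)$ and $\mathbb E\Delta'\le\Delta/2$. For small $\eta$ and large $T$, we also have $\varepsilon\ge T^{-2}$. Once $\Delta\le\Delta_*$, play the current $w$ in every remaining round.

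Each phase has conditional expected regret $\lessapprox\Delta_*^{-1-a}$. By Markov's inequality, phase $j$ is run with probability $O(2^{-j}/\Delta_*)$. So the expected number of phases is $O(\log T)$. Truncating this procedure at time $T$ can only reduce its regret, which is therefore
$$\lessapprox T\Delta_*+\Delta_*^{-1-a}=2\,T^{1-1/(2+a)}.$$
Apply Appendix A.2 and let $\eta\downarrow0$. ∎

## E Regret lower bounds

For $\ell$-cubes $Q,Q'$, let $b_{QQ'}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside $Q\times Q'$ and equals $1$ on the concentric cube of half the side. A sum of $N$ distinct bumps with coefficients in $[-1,1]$ has $H^s$ norm
$$O\big(\sqrt N\,\ell^{d-s}\big).\tag{15}$$
This is immediate for integer orders and follows by interpolation in general.

### E.1 The exponent $a_1$

Take uniform marginals. Let $Q_1,\dots,Q_K$ be the $\ell$-cubes of $[0,1]^d$, and draw $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,K\}$. Set
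$$c=-\varepsilon\sum_ib_{Q_iQ_{j_i}},\qquad \varepsilon=\ell^{s-d/2}/C.$$
By (15), $c\in\mathcal C$. Match each distinct column $j_i$ to one of its rows by a translation, and complete the plan arbitrarily. The expected number of distinct columns is at least $K/2$, so
$$\mathbb E\,\mathrm{Kant}(c)\le-2^{-d-1}\varepsilon.$$

Fix $i$ and condition on the other rows. Put
$$X_j=\frac KT\sum_t\pi_t(Q_i\times Q_j),$$
so that $X_j\ge0$ and $\sum_jX_j=1$. Let $\mathbb P_j$ be the law of the history when $j_i=j$, and let $\mathbb P_0$ be its law with the bump in row $i$ removed. The chain rule gives
$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2}{2K}\,\mathbb E_0\sum_{t,j}\pi_t(Q_i\times Q_j)^2\le\frac{\varepsilon^2T}{2K^3}.$$
By Pinsker's inequality, $K^{-1}\sum_j\mathbb E_jX_j\le K^{-1}+\varepsilon\sqrt{T/K^3}$.

Choose $\ell\asymp T^{-1/(2s+2d)}$, with $1/\ell$ an integer, so that the right side is at most $2^{-d-2}$. Summing over rows, the learner's expected total cost is at least $-2^{-d-2}T\varepsilon$. Thus
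$$\mathscr R_T^*\gtrsim T\varepsilon\asymp T^{1-1/(2+a_1)}.$$
This proves the lower bound in Theorem 4.4 when $s\le s_d$. ∎

### E.2 Proof of Proposition 4.3

**One scale.** This step adapts the idea of Pohoata (2026). Fix a totally real number field inside $\mathbb R$ of degree $n\ge1/\eta$, for instance a real cyclotomic field. Let $\mathcal O(M)$ be the set of its algebraic integers whose conjugates all lie in $[-M,M]$. For a large integer $M$, put
$$\mathcal D=M^{-1}\mathcal O(M)^4,\qquad \mathcal S=M^{-2}\{z\in\mathcal O(M^2):\mathrm{Tr}\,z=0\}.$$
Counting points in lattices of ranks $n$ and $n-1$ gives $|\mathcal D|\asymp M^{4n}$ and $|\mathcal S|\asymp M^{2n-2}$.

For distinct $(v,\sigma),(v',\sigma')\in\mathcal D\times\mathcal S$, consider the algebraic integer $M^2(|v-v'|^2+\sigma'-\sigma)$. If $v\ne v'$, its trace is positive. If $v=v'$, it equals $M^2(\sigma'-\sigma)\neq0$. So it is non-zero, and the product of its conjugates has modulus at least $1$. Each conjugate has modulus at most $18M^2$. Therefore
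$$\big|\,|v-v'|^2+\sigma'-\sigma\,\big|\ge18^{1-n}M^{-2n}\ge100/b,\tag{16}$$
where $b=C_nM^{2n}$ for a large integer $C_n$. We also take $C_n$ large enough that $|\mathcal D|\le b^2$.

Let $\mathcal T=\{0,\dots,\lfloor b/100\rfloor\}$. Fix $M$ so large that
$$|\mathcal S||\mathcal T|\ge b^{2-2\eta},\qquad |\mathcal D||\mathcal S||\mathcal T|\ge b^{4-2\eta}.$$

**All scales.** For digits $(v_i,\sigma_i,t_i)\in\mathcal D\times\mathcal S\times\mathcal T$, set
$$v=\sum_{i=0}^{j-1}b^{-i}v_i,\qquad \alpha=\sum_{i=0}^{j-1}b^{-2i}\big(\sigma_i+100\,t_ib^{-2}\big).$$
Let $\mathcal V$ and $\mathcal L$ be the sets of these values. Their elements satisfy $|v|\le3$ and $|\alpha|\le2$.

Suppose that two digit strings first differ at position $i$, and write $F=|v-v'|^2+\alpha'-\alpha$. Then $v-v'=b^{-i}(u+e)$, where $u=v_i-v_i'$, $|u|\le4$ and $|e|\le5/b$. Hence
$$b^{2i}F=\big(|u|^2+\sigma_i'-\sigma_i\big)+2\langle u,e\rangle+|e|^2+100(t_i'-t_i)b^{-2}+E,\qquad |E|\le3b^{-2}.$$

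- If $(v_i,\sigma_i)\ne(v_i',\sigma_i')$, then (16) gives $b^{2i}|F|\ge(100-40-1)/b-28/b^2$.
- Otherwise $u=0$ and $t_i\ne t_i'$, so $b^{2i}|F|\ge(100-28)/b^2$.

In both cases $|F|>b^{-2i-2}\ge\rho$. Thus the digits are determined by $(v,\alpha)$, and property 1 follows.

Moreover, for $0\le i\le j$, the inequality $|F|\le b^{-2i}$ forces the first $i$ digits to agree. This happens for a fraction at most $(b^{-2i})^{2-\eta}$ of the strings. Rounding $t\in[\rho,1]$ up to a power of $b^{-2}$ gives property 2. The case $t>1$ is trivial. ∎

### E.3 The exponent $a_2$

Assume $d\ge5$ and $s>s_d$.

**Parameters.** Take $\rho,\mathcal V,\mathcal L$ from Proposition 4.3, with $\rho$ small. Choose powers of two $r$ and $1/\ell$ such that
$$r^{s-5/2}\asymp\rho^{-2},\qquad K:=\ell^{-d}\asymp r\rho^{-2}.$$
Put $H=r\ell$. Then $H^{-d}\asymp r^{s-3/2-d}$ and $\rho^{-1}\asymp r^{s/2-5/4}$. Since $s>2d+1/2$, we have $H^{-d}\ge\rho^{-1}\ge|\mathcal V|$ for small $\rho$.

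We can therefore assign a vector $v_B\in\mathcal V$ to each $H$-cube $B\subset[0,1]^d$, using each vector at most $2H^{-d}/|\mathcal V|$ times. With a large constant $C$, set
$$A=H^s/C,\qquad \varepsilon=A\rho^2/r^2\asymp\ell^s\sqrt r.$$

**Marginals.** Each marginal puts mass $1/2$ at the origin and spreads the rest uniformly over the following atoms.

For $\mu$, take each $\ell$-cube $Q\subset[1/2,1]^d$, with centre $x_Q$, and each $(v,\alpha)\in\mathcal V\times\mathcal L$. The atom is
$$x_{Q,v,\alpha}=x_Q+\frac\ell{100}\big(v,\ |v|^2+\alpha,\ 0,\dots,0\big).$$

For $\nu$, take each $\ell$-cube $Q'$ in the concentric half of some $H$-cube. The atom $y_{Q'}$ is its centre, with the first coordinate shifted by an independent uniform variable on $[-\ell/8,\ell/8]$.

All these atoms lie in the concentric halves of their $\ell$-cubes.

**A known background cost.** Let $\zeta$ be an independent uniform variable on $[0,H]$. For $y\in B$, define
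$$\Theta(x,y)=\big\langle(-2v_B,1,0,\dots,0),\,x\big\rangle-y_1-\zeta.$$
With $v=v_B$, we have the identity
$$\Theta(x_{Q,v',\alpha'},y)-\Theta(x_{Q,v,\alpha},y)=\frac\ell{100}F,\qquad F=|v-v'|^2+\alpha'-\alpha,\quad |F|\le40.\tag{17}$$

Fix a smooth $1$-periodic function $S$ with $\frac13\mathrm{dist}(t,\mathbb Z)^2\le S(t)\le\mathrm{dist}(t,\mathbb Z)^2$, such as a multiple of a squared sine. Let $\chi\ge0$ be a fixed smooth, compactly supported function equal to $1$ on $[1/2,1]^d$ and to $0$ at the origin. Let $\chi_B\ge0$ be a rescaled bump supported inside $B$ and equal to $1$ on its concentric half. Set
$$c_0(x,y)=A\,\chi(x)\sum_B\chi_B(y)\,S\big(\Theta(x,y)/H\big)\ge0.$$
Its derivatives of order $i$ are $O(AH^{-i})$. By interpolation, $\|c_0\|_{H^s}\le1/2$ once the constant in $A$ is large.

**Tight pairs.** Call $(x_{Q,v,\alpha},y_{Q'})$, with $Q'\subset B$, *tight* if $v=v_B$ and $\mathrm{dist}(\Theta,H\mathbb Z)\le\ell\rho/300$. At such a pair, $c_0\le\varepsilon/2$. We need four counts.

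1. Each $Q\times Q'$ contains at most one tight pair, by (17) and the separation of $\mathcal L$.
2. Each pair with $v=v_B$ is tight with probability $\rho/(150r)$. The expected number of tight pairs is therefore $\gtrsim\rho^\eta K^2/r$.
3. Each $y$ belongs to $O(K/r)$ tight pairs. Indeed, tightness requires $\mathrm{dist}(\Theta(x_Q,y),H\mathbb Z)\le\ell$, and moving $Q$ one step along the fifth axis adds $\ell$ to $\Theta$.
4. Given that $(x,y)$ is tight, the expected number of other tight pairs at $x$ is $O(1/(\rho|\mathcal V|))$.

For the last count, condition on $\zeta$ and on the shift of $y$. There are at most $2H^{-d}/|\mathcal V|$ cubes $B$ with the required vector. In each of them, only $O(r^{d-1})$ atoms can be tight with $x$, and each does so with probability $O(\rho)$. The product is $O(K\rho/(r|\mathcal V|))=O(1/(\rho|\mathcal V|))$.

Since $\rho|\mathcal V|\le1$, Markov's inequality shows that, in expectation, at least half of the tight pairs have degree $O(1/(\rho|\mathcal V|))$ at $x$. We can thus fix $\zeta$ and the shifts, and a set $\mathcal J$ of tight pairs, such that
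$$\rho^\eta K^2/r\lesssim|\mathcal J|\lesssim K^2/r,$$
with degrees $O(1/(\rho|\mathcal V|))$ on the left and $O(K/r)$ on the right. The marginals are now deterministic.

**The unknown part of the cost.** For $J\in\mathcal J$, let $b_J$ be the bump on the cube $Q\times Q'$ containing $J$. With independent uniform signs $\sigma_J$, set
$$c_\sigma=c_0+\varepsilon\sum_{J\in\mathcal J}\sigma_Jb_J.$$
By (15), the second term has norm $O(\varepsilon\ell^{-s}r^{-1/2})$. So $c_\sigma\in\mathcal C$ once the constant in $A$ is large.

Put mass $\rho^2/(CK)$ on each pair $J$ with $\sigma_J=-1$. Each atom of $\mu$ has mass $\gtrsim\rho/(K|\mathcal V|)$, and each atom of $\nu$ has mass $\gtrsim1/K\asymp\rho^2/r$. By the degree bounds, no marginal is exceeded if $C$ is large.

Complete this measure to a plan using only pairs with an endpoint at the origin, where the cost vanishes. This is possible because each origin has mass $1/2$. We obtain
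$$\mathbb E\,\mathrm{Kant}(c_\sigma)\le-\tau\varepsilon,\qquad \tau\asymp\rho^\eta,\quad\tau\le1.\tag{18}$$

**The price of concentration.** Write $u_J(\pi)=\langle b_J|\pi\rangle=\pi(Q\times Q')$. We claim that every plan satisfies
$$\sum_Ju_J(\pi)^2\le\beta\Big(1+\frac{\langle c_0|\pi\rangle}\varepsilon\Big),\qquad \beta\asymp\frac{\rho^{2-\eta}}K.\tag{19}$$

Fix $J=(x_{Q,v,\alpha},y)$, and regard $F$ in (17) as a function on the atoms of $Q$. By Proposition 4.3, for $t\ge\rho$ the atoms with $|F|\le t$ have $\mu$-mass at most $Lt^2$, where $L\asymp\rho^{-\eta}/K$. By (17) and tightness, all other atoms $x$ of $Q$ satisfy $c_0(x,y)\gtrsim\varepsilon t^2/\rho^2$.

If $u_J\le2L\rho^2$, then $u_J^2\le2L\rho^2u_J$. Otherwise take $t^2=u_J/(2L)$. At least half of the mass $u_J$ then lies on atoms with $|F|>t$, so
$$\int_{Q\times Q'}c_0\,\mathrm d\pi\gtrsim\frac{\varepsilon u_J^2}{L\rho^2}.$$
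Summing over $J$ proves (19).

**The regret.** For any learner, put
$$G=\mathbb E\sum_t\langle c_0|\pi_t\rangle,\qquad U=\mathbb E\sum_{t,J}u_J(\pi_t)^2\le\beta\,(T+G/\varepsilon).$$
Let $\bar\sigma_J$ be the conditional mean of $\sigma_J$ given the full history. Let $p_\pm$ be the densities of the history given $\sigma_J=\pm1$. Then
$$\mathbb E\bar\sigma_J^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\varepsilon^2\,\mathbb E\sum_tu_J(\pi_t)^2.$$
The last step bounds the Hellinger integral by the average of the two Kullback–Leibler divergences, and then uses convexity and the chain rule.

By Cauchy–Schwarz,
$$\Big|\mathbb E\sum_{t,J}\sigma_Ju_J(\pi_t)\Big|=\Big|\mathbb E\sum_{t,J}\bar\sigma_Ju_J(\pi_t)\Big|\le\varepsilon\sqrt{2T}\,U.$$
The learner's expected total cost is therefore at least
$$G-\varepsilon\beta\sqrt{2T}\,(T\varepsilon+G).$$
If $\varepsilon\beta\sqrt{2T}\le\tau/2$, this is at least $-\tau T\varepsilon/2$. By (18), the regret is then at least $\tau T\varepsilon/2$.

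Finally, our parameters satisfy
$$\varepsilon\asymp r^{-(2s^2-3s-d)/(2d)},\qquad K^2\rho^{-4}\asymp r^{4(s-2)}\asymp\varepsilon^{-a_2},\qquad \varepsilon\le\rho^2.$$
So the condition on $T$ holds whenever $T\le\varepsilon^{-2-a_2+2\eta}/C$. Consecutive admissible values of $\rho$ change $\varepsilon$ by a bounded factor. For every large $T$, we can thus meet the condition with $\varepsilon\asymp T^{-1/(2+a_2-2\eta)}$. This gives
$$\mathscr R_T^*\gtrsim T\varepsilon^{1+\eta}\asymp T^{1-\frac{1+\eta}{2+a_2-2\eta}}.$$
Letting $\eta\downarrow0$ completes the proof of Theorem 4.4. ∎
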